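# Frobenius-norm Column Subset Selection at condition number κ has approximation threshold Θ(√κ) unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a matrix with $n$ linearly independent columns and condition number $\kappa$. We study the problem of choosing a sub-matrix $C$ of $k$ columns to minimize $\|A-CC^+A\|_F$, measured against the best choice of $k$ columns. For every fixed rational $\kappa>1$, it is NP-hard to approximate this problem within $\max\{\sqrt\kappa/16,\ 1+\Omega((1-1/\kappa)^2)\}$. We give a deterministic polynomial time algorithm with ratio $\min\{3\sqrt\kappa/2,\ (\kappa+1/\kappa)/2\}$. Thus, unless P = NP, the best ratio is $\Theta(\sqrt\kappa)$ for large $\kappa$ and $1+\Theta((\kappa-1)^2)$ near $\kappa=1$. The hard matrices are sparse and have two distinct singular values and equal leverage scores. In the spectral norm the threshold is $\Theta(\kappa)$. Selecting both columns and rows, with the pseudo-inverse of their intersection as the middle factor, is NP-hard to approximate within any constant even when $\kappa\le 1+2^{-n}$.

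*Keywords:* Subset selection; Condition number; Hardness of approximation; Leverage scores

## 1. Introduction

Suppose that a matrix is to be reconstructed from some of its columns, or from some of its columns and rows. We ask how close an efficient algorithm can come to the best selection when the matrix is numerically well behaved. The two problems we consider are the following.

**Problem:** Column Subset Selection (CSSP-F)
**Instance:** A matrix $A\in\mathbb Q^{m\times n}$ and an integer $1\le k<n$.
**Output:** A matrix $C$ formed by $k$ columns of $A$ that minimizes $\|A-CC^+A\|_F$.

**Problem:** Column–Row Subset Selection (CRSSP-F)
**Instance:** A matrix $A\in\mathbb Q^{m\times n}$ and positive integers $c,r$.
**Output:** Matrices $C$ and $R$ formed by $c$ columns and $r$ rows of $A$ that minimize $\|A-CUR\|_F$, with $U$ the pseudo-inverse of their intersection.

We write CSSP-2 and CRSSP-2 for the spectral norm versions. Approximation ratios always compare the unsquared error with that of the best selection.

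Çivril [4] showed that CSSP-F and CRSSP-F have no PTAS under the Unique Games Conjecture. He asked about unconditional hardness, the spectral norm and constant factor algorithms. He also raised a possible connection with leverage scores and eigenvector localization.

For a matrix with linearly independent columns, let $\kappa=\sigma_1(A)/\sigma_n(A)$ be its condition number. Every set of $k$ columns is a $\kappa$-approximation (Section 3), so conditioning limits how much Çivril's theorem can be strengthened. We determine the true limit up to constant factors.

**Theorem 1.1.** *There is an absolute constant $c_0>0$ such that, for every fixed rational $\kappa>1$, it is NP-hard to approximate* CSSP-F *within*
$$\max\Big\{\frac{\sqrt\kappa}{16},\ 1+c_0\Big(1-\frac1\kappa\Big)^2\Big\}$$
*on square matrices of condition number $\kappa$. This holds even if $k=2n/3$ and the matrix is symmetric, has only the singular values $1$ and $\kappa$, has $O_\kappa(1)$ nonzero entries per column, and has equal column norms and equal rank-$k$ leverage scores.*

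**Theorem 1.2.** *On matrices with linearly independent columns,* CSSP-F *has a deterministic polynomial time algorithm with ratio*
$$\min\Big\{\frac32\sqrt\kappa,\ \frac12\Big(\kappa+\frac1\kappa\Big)\Big\}.$$
*Here $\kappa$ is the condition number of the input and need not be bounded.*

Both bounds are $1+\Theta((\kappa^{1/4}-1)^2)$, uniformly over $\kappa>1$. In particular, unless P = NP, there is no PTAS for any $\kappa>1$, and equal leverage scores do not make a constant factor attainable. The same construction shows that conditioning is of less help for the other problems.

**Theorem 1.3.**

(a) *For every fixed rational $\kappa>1$, it is NP-hard to approximate* CSSP-2 *within any constant smaller than $\sqrt{(\kappa^2+2)/3}$, on matrices with the properties listed in Theorem 1.1.*

(b) *It is NP-hard to approximate* CRSSP-F *or* CRSSP-2 *within any constant, even if $c=r$ and $A$ is an $n\times n$ matrix of condition number at most $1+2^{-n}$.*

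We now explain the idea of the reduction. Çivril [4] points out that the obvious reductions from covering problems fail because the objective involves every column of the matrix. After inverting the Gram matrix, however, the objective involves only the indices of the *discarded* columns. For our instances it becomes the task of choosing a well-conditioned basis of $\mathbb R^t$ from $3t$ unit vectors.

We replace each element of an exact cover instance by a block of coordinates, and each set by an orthonormal basis of the blocks of its elements. An exact cover then gives an orthonormal basis of $\mathbb R^t$. Coordinate bases would be useless here, since fragments of different sets could always be assembled into an orthonormal basis. We use bases that behave like random ones.

The motivation is that a square random matrix, suitably normalized, has about $t/\kappa$ singular values below $1/\kappa$. Each adds about $\kappa^2$ to the squared error, for a total of order $\kappa t$, whereas an exact cover costs $O(t)$. The main work is to prove a lower bound of this order for *every* selection when the instance is far from having an exact cover.

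## 2. Related work

Shitov [16] proved that CSSP-F is NP-complete. A recent preprint [14] gives a proof of the Unique Games Conjecture, which would remove the hypothesis from [4]; we do not use it. These results do not give a factor that grows with the condition number, and we have found no earlier lower bound in terms of that parameter. Ipsen and Saibaba [10] treat many other selection criteria. Their table of known results lists no hardness result for the spectral norm residual.

On the algorithmic side, derandomized volume sampling gives the ratio $\sqrt{k+1}$ for every matrix [7]. The closest work to Theorem 1.2 is that of Sviridenko, Vondrák and Ward [17], who bound the curvature of the objective in terms of the condition number. Their guarantee has order $\kappa^2$ for the squared error, that is, order $\kappa$ in our convention. Altschuler et al. [1] analyze greedy selection in terms of the conditioning of the optimal subset, but they allow additional columns and measure the captured norm.

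We borrow several ideas. The correspondence between exact covers and orthonormal columns was used by Çivril and Magdon-Ismail [5]. Choosing a basis whose inverse has small Frobenius norm is a case of A-optimal design, which Nikolov, Singh and Tantipongpipat [13] proved hard to approximate within some constant. The relaxation and sampling step in Section 5 are theirs. What we add there is to sample fewer indices than required and pay for the rest with $\|A\|_2$. Lemma 4.4 is a form of the subordination relation of free probability, and its proof follows the differentiation method for randomly rotated matrices of Pastur and Vasilchuk [15].

## 3. Preliminaries and notation

We write $V_T$ for the columns of $V$ indexed by $T$, and $M[T]$ for the principal sub-matrix of $M$ on $T$. The symbol $\preceq$ denotes the semidefinite order, and $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$. The rank-$k$ leverage scores of $A$ are the diagonal entries of the projection onto its top $k$ right singular vectors.

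We describe a solution of CSSP by the set $T$ of its $t=n-k$ discarded columns. For a set $T$ of any size, let $f(T)=\|A-CC^+A\|_F^2$, where $C$ consists of the columns outside $T$.

**Lemma 3.1.**

(a) *Let $A$ have independent columns, and let $M=(A^\top A)^{-1}$. The squares of the nonzero singular values of $A-CC^+A$ are the eigenvalues of $M[T]^{-1}$. In particular, $f(T)=\operatorname{tr}M[T]^{-1}$.*

(b) *Let $A$ be invertible of order $n$, and select $n-t$ columns and $n-t$ rows. Let $X$ be the $t\times t$ sub-matrix of $A^{-1}$ whose rows correspond to the discarded columns and whose columns correspond to the discarded rows. If $X$ is invertible, then $A-CUR$ is $X^{-1}$ padded with zeros.*

**Proof.** In (a), the residual vanishes outside $T$, and the Gram matrix of its other columns is the Schur complement of $C^\top C$ in $A^\top A$. In (b), the intersection is invertible by Jacobi's identity for complementary minors, and the residual is its Schur complement in $A$, padded with zeros. Both claims now follow from the block inversion formula. □

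By interlacing, the $t$ singular values in (a) lie in $[\sigma_n,\sigma_1]$. Hence every selection is a $\kappa$-approximation in both norms, and
$$t\sigma_n^2\le f(T)\le t\sigma_1^2\qquad(|T|=t).\tag{1}$$

We also need concentration of measure on the special orthogonal group.

**Theorem 3.2** (See [12, Chapter 5]). *There is an absolute constant $c_1>0$ with the following property. If $d\ge3$, $W$ is Haar distributed on $SO(d)$, and $F$ is $\ell$-Lipschitz in the Frobenius norm, then for all $\delta>0$,*
$$\Pr\big(|F(W)-\mathbb EF(W)|>\delta\big)\le 2\exp(-c_1d\delta^2/\ell^2).$$

## 4. Hardness for well-conditioned matrices

### 4.1. Graph coloring and exact covers

We start from a result of Austrin, O'Donnell, Tan and Wright.

**Theorem 4.1** (See [3, Theorem 1.1]). *For every $\epsilon>0$, it is NP-hard to distinguish 3-colorable edge-weighted graphs from those in which every 3-coloring leaves at least a $1/17-\epsilon$ fraction of the weight monochromatic.*

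**Definition 4.2.** A *regular set system of width $q$* is a family $\mathcal S$ of nonempty subsets of a finite set $\Omega$, each of size at most $q$, such that every element lies in exactly three sets. The *defect* of a subfamily $\mathcal F$ is
$$\operatorname{def}(\mathcal F)=\sum_{\omega\in\Omega}\Big|\,\#\{S\in\mathcal F:\omega\in S\}-1\Big|.$$

Exact covers are the subfamilies of defect zero.

**Lemma 4.3.** *For every $0<\gamma'<1/85$ there is a $q$ such that it is NP-hard to distinguish the following cases for regular set systems of width $q$.*

- YES: *there is an exact cover.*
- NO: *every subfamily has defect at least $\gamma'|\Omega|$.*

**Proof.** Take a graph from Theorem 4.1. We may assume it has no loops, since a graph with a loop is not colorable and can be replaced by $K_4$. Rounding the weights gives a multigraph of polynomial size with soundness $1/17-2\epsilon$.

We make the degree constant by the usual expander construction (compare [8]). For each vertex $v$, put a $b$-regular multigraph on the set $I_v$ of half-edges at $v$, with all nontrivial normalized eigenvalues at most $\epsilon$ in absolute value. Such expanders, with loops allowed, can be constructed for all sizes with $b=b(\epsilon)$ [2, Chapters 21–22]. Define a graph $\Gamma$ on all the half-edges as follows. For every original edge, with halves $i$ and $i'$, join each expander neighbor of $i$ to each expander neighbor of $i'$, keeping multiplicities. Then $\Gamma$ is loopless and $b^2$-regular, and it is 3-colorable if the original graph is.

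Given a coloring of $\Gamma$, let $\pi_v\in\mathbb R^3$ be the color distribution on $I_v$, and let $\pi_i$ be the distribution on the expander neighbors of $i$. The mean of $\|\pi_i-\pi_v\|_2^2$ over $i\in I_v$ is at most $\epsilon^2$. The monochromatic fraction in $\Gamma$ is the mean of $\langle\pi_i,\pi_{i'}\rangle$ over the original edges $vv'$, so it is within $2\epsilon$ of the mean of $\langle\pi_v,\pi_{v'}\rangle$. The latter is the expected monochromatic fraction when each $v$ is colored independently according to $\pi_v$. Thus $\Gamma$ has soundness $1/17-4\epsilon$.

Let $E$ be the edge set of $\Gamma$. The ground set consists of $b^2$ tokens for each vertex of $\Gamma$, and a pair $(e,a)$ for each $e\in E$ and each color $a$. Hence $|\Omega|=5|E|$. For each vertex $w$ and color $a$, let $S_{w,a}$ contain the tokens of $w$ and the pairs $(e,a)$ with $e$ incident to $w$. Include also all singletons $\{(e,a)\}$. This system is regular of width $2b^2$. A proper coloring, completed with singletons, gives an exact cover.

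Conversely, given $\mathcal F$, call $w$ good if exactly one set $S_{w,a}$ belongs to $\mathcal F$, and give $w$ that color. Color the other vertices arbitrarily. The tokens of a vertex that is not good contribute at least $b^2$ to the defect, which accounts for all its edges. A monochromatic edge between good vertices gives a pair $(e,a)$ covered at least twice. In the NO case, therefore, $\operatorname{def}(\mathcal F)\ge(1/17-4\epsilon)|\Omega|/5$. Choose $\epsilon$ small enough. □

### 4.2. The reduction

#### 4.2.1. The gadget

Let $\mathcal S$ be a regular set system of width $q$ on a linearly ordered set $\Omega$. Let $L$ be a positive integer and put $t=|\Omega|L$. We work in $\mathbb R^{\Omega\times[L]}=\mathbb R^t$, and denote by $E_S$ the coordinate projection onto $S\times[L]$.

We will assign a matrix $W_S\in SO(|S|L)$ to each set $S$. Using the order on $\Omega$, regard its columns as an orthonormal basis of the range of $E_S$. Let $V$ be the $t\times 3t$ matrix of all these columns. They are unit vectors, and
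$$VV^\top=\sum_S E_S=3I.\tag{2}$$

Fix $s>0$. For a set $T$ of columns of $V$, let $P_S$ be the projection onto the span of those columns of $W_S$ that belong to $T$. Put
$$H=V_TV_T^\top=\sum_SP_S,\qquad G=(H+sI)^{-1},\qquad \mu_s(T)=\frac{\operatorname{tr}G}{t}.$$
Note that $0\preceq H\preceq3I$. For each set $S$ define
$$x_S=\frac{\operatorname{tr}P_S}{|S|L},\qquad u_S=\frac{\operatorname{tr}(P_SG)}{|S|L},\qquad g_S=\frac{\operatorname{tr}(E_SG)}{|S|L},$$
$$\Delta_S=u_S(1-u_S)-g_S(x_S-u_S).$$
Since $G\preceq(P_S+sI)^{-1}$, we have $0\le u_S\le x_S\le1$ and $0\le g_S\le1/s$.

We want all the $\Delta_S$ to be small, for every $T$. We first treat a single block.

**Lemma 4.4.** *For all $s,\delta>0$ there are $c_2>0$ and $d_0$ such that the following holds for $d\ge d_0$. Let $B\succeq sI$ be a fixed symmetric $d\times d$ matrix. Let $W$ be Haar distributed on $SO(d)$, and let $P$ project onto the span of the columns of $W$ in a fixed index set. Put $G=(B+P)^{-1}$ and*
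$$x=\frac{\operatorname{tr}P}{d},\quad u=\frac{\operatorname{tr}(PG)}d,\quad g=\frac{\operatorname{tr}G}d,\quad \Delta=u(1-u)-g(x-u).$$
*Then $\Pr(|\Delta|>\delta)\le2\exp(-c_2d^2)$.*

**Proof.** For skew-symmetric $X$, the matrix $e^{\theta X}Pe^{-\theta X}$ has the same distribution as $P$. Substitute it for $P$ in $\mathbb E[P(B+P)^{-1}]$ and differentiate at $\theta=0$. With $Y=I-PG$, this gives
$$\mathbb E\big[Y(XP-PX)G\big]=0.$$
Take $X=X^{ab}=e_ae_b^\top-e_be_a^\top$, read off the $(a,b)$ entry, and sum over $a,b$. Any two $d\times d$ matrices satisfy
$$\sum_{a,b}(Z_1X^{ab}Z_2)_{ab}=\operatorname{tr}Z_1\operatorname{tr}Z_2-\langle Z_1,Z_2\rangle.$$
Therefore
$$\mathbb E\big[\operatorname{tr}Y\operatorname{tr}(PG)-\operatorname{tr}(YP)\operatorname{tr}G\big]=\mathbb E\big[\langle Y,PG\rangle-\langle YP,G\rangle\big].$$
Since $\operatorname{tr}Y=d(1-u)$ and $\operatorname{tr}(YP)=d(x-u)$, the left side is $d^2\,\mathbb E\Delta$. The bounds $\|G\|_2\le1/s$ and $\|Y\|_2\le1+1/s$ give
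$$|\mathbb E\Delta|\le\frac{2(1+s)}{s^2d},$$
which is at most $\delta/2$ for large $d$.

If $W$ is replaced by $\tilde W$, then
$$\|P-\tilde P\|_F\le2\|W-\tilde W\|_F,\qquad \|G-\tilde G\|_F\le s^{-2}\|P-\tilde P\|_F.$$
Also $|\operatorname{tr}Z|/d\le\|Z\|_F/\sqrt d$ for every $Z$. Thus $u$ and $g$ are $O_s(d^{-1/2})$-Lipschitz in $W$. As $x$ is constant, $0\le u\le x\le1$ and $0\le g\le1/s$, the same holds for $\Delta$. Apply Theorem 3.2 with deviation $\delta/2$. □

The next lemma shows that a fixed finite list of bases serves all instances. This makes the reduction deterministic.

**Lemma 4.5.** *Fix $q$ and $s,\delta>0$. There are a constant $L$ and a deterministic polynomial time algorithm which, given a regular set system of width $q$, chooses rational matrices $W_S\in SO(|S|L)$ from a fixed finite list so that $|\Delta_S|\le\delta$ for every $S$ and every $T$.*

**Proof.** *Locality.* Choose $\xi>0$ with $2\xi(2+1/s)\le\delta/2$. Choose a polynomial $p$, of degree $\rho$ say, with $|p(\lambda)-1/(\lambda+s)|\le\xi$ on $[0,3]$. Call two sets adjacent if they intersect. This graph on $\mathcal S$ has degree at most $2q$.

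Given $S$, let $H'$ be the sum of the $P_{S'}$ over the ball of radius $\rho$ about $S$. Define $G'$ and $\Delta'_S$ using $H'$ in place of $H$. A product $E_SP_{S_1}\cdots P_{S_j}$ vanishes unless consecutive sets in $S,S_1,\dots,S_j$ intersect. Hence $E_Sp(H)=E_Sp(H')$, and so $\|E_S(G-G')\|_2\le2\xi$. Thus $u_S$ and $g_S$ each change by at most $2\xi$, and
$$|\Delta_S-\Delta'_S|\le2\xi(2+1/s)\le\delta/2.\tag{3}$$

*Types.* Greedily assign types from $[\chi]$ to the sets, so that distinct sets within distance $2\rho$ have different types. The number $\chi$ depends only on $q$ and $\rho$. The list will contain a matrix $W_{a,i}\in SO(iL)$ for each $a\in[\chi]$ and $i\in[q]$. A set of type $a$ and size $i$ receives $W_{a,i}$.

A *pattern* is a family of at most $\chi$ nonempty subsets of $[\chi q]$, each of size at most $q$, with distinct types and one distinguished root. Every ball of radius $\rho$ becomes a pattern after an order-preserving renaming of its elements. The value $\Delta'_S$ depends only on the list, this pattern, and the part of $T$ belonging to the ball. The number $N_0$ of patterns does not depend on $L$, and each pattern admits at most $2^{\chi qL}$ choices of columns.

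*Existence of the list.* Draw the $W_{a,i}$ independently from Haar measure. Fix a pattern with root $S$ and a choice of columns. Condition on the matrices of the other sets in the pattern. Since the types are distinct, $W_S$ is still Haar distributed.

The block of $G'$ on $S\times[L]$ equals $(B+P_S)^{-1}$, where $B$ is the Schur complement of $H'-P_S+sI$ onto that block. This matrix $B$ is fixed by the conditioning. Its inverse is a principal block of $(H'-P_S+sI)^{-1}\preceq s^{-1}I$, so $B\succeq sI$. By Lemma 4.4, the probability that $|\Delta'_S|>\delta/3$ for some pattern and some choice of columns is at most
$$2N_0\,2^{\chi qL}\exp(-c_2L^2).$$
This is less than $1$ for a large enough constant $L$.

So some list satisfies all these finitely many conditions with bound $\delta/3$. Rational matrices are dense in $SO(d)$, by the Cayley parametrization. By continuity, some rational list satisfies the conditions with bound $\delta/2$. This list does not depend on the instance and is built into the algorithm. Now use (3). □

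Given constants $0<\gamma<1/85$ and $s>0$, choose $\gamma'\in(\gamma,1/85)$ and put $\delta=(\gamma'-\gamma)^2/9$. Apply Lemma 4.5 to an instance from Lemma 4.3. We call the resulting matrix $V$ the *frame with parameters $(\gamma,s)$*.

#### 4.2.2. The instance of CSSP

Let $\kappa>1$ be rational and let $V$ be a frame. Define
$$Q=\tfrac13V^\top V,\qquad A=\kappa I-(\kappa-1)Q,\qquad n=3t,\qquad k=2t.$$
By (2), $Q$ is an orthogonal projection of rank $t$. Its diagonal entries all equal $1/3$. Hence $A$ is symmetric, with eigenvalue $\kappa$ of multiplicity $k$ and eigenvalue $1$ of multiplicity $t$. Its columns have equal norms, and its rank-$k$ leverage scores, the diagonal entries of $I-Q$, all equal $2/3$. Every row and column of $V$ has a bounded number of nonzero entries, so the same is true of $A$.

Put $s_\kappa=3/(\kappa^2-1)$. Then
$$M=A^{-2}=\beta^{-1}(V^\top V+s_\kappa I),\qquad \beta=\frac3{1-\kappa^{-2}}.$$
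When $|T|=t$, the matrix $V_T$ is square, so $V_T^\top V_T$ and $H$ have the same eigenvalues. Lemma 3.1(a) gives
$$\|A-CC^+A\|_F^2=\beta t\,\mu_{s_\kappa}(T),\qquad \|A-CC^+A\|_2^2=\frac{\beta}{\lambda_{\min}(H)+s_\kappa}.\tag{4}$$

#### 4.2.3. The instance of CRSSP

Fix an integer $\Lambda\ge1$. Take the frame with $\gamma=1/100$ and a rational $s$ so small that $\gamma/(\sqrt{3s}+s)\ge\Lambda$. The $t\times9t$ matrix $Z=\frac13[\,V\ V\ V\,]$ has orthonormal rows, so
$$O_0=\begin{pmatrix}Z&0\\ I-Z^\top Z&Z^\top\end{pmatrix}$$
is orthogonal of order $10t$. Let $h$ be the least power of $4$ with $h\ge40\Lambda t^3$, and let $\mathsf H$ be the Sylvester–Hadamard matrix of order $h$. Then
$$O=\big(I_t\oplus h^{-1/2}\mathsf H\big)\big(O_0\oplus I_{h-9t}\big)$$
is a rational orthogonal matrix of order $n=t+h$. Its first $t$ rows are $[\,Z\ 0\,]$. The columns of the second factor are unit vectors with at most $10t$ nonzero entries. Hence all entries in the last $h$ rows of $O$ have absolute value at most $\sqrt{10t/h}$.

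We perturb $O$ to exclude singular intersections. Put
$$\eta=\min\big\{2^{-n-2},\ (4\Lambda t)^{-1/2},\ (s/2)^{1/2}\big\},$$
and let $K$ be the Hilbert matrix of order $n$. Each $t\times t$ minor of $O+zK$ is a polynomial in $z$. Its leading coefficient is a minor of $K$, which is nonzero by Cauchy's determinant formula. All coefficients have bit length bounded by one polynomial in $n$, so all nonzero roots have absolute value at least $2^{-\operatorname{poly}(n)}$. We can therefore compute a rational $z>0$ of polynomial bit length such that $\|zK\|_2\le\eta$ and none of these minors vanishes. Define
$$A=(O+zK)^{-1},\qquad c=r=n-t.$$
The condition number is at most $(1+\eta)/(1-\eta)\le1+2^{-n}$. By Lemma 3.1(b), the possible errors are exactly the norms of $X^{-1}$, where $X$ ranges over the $t\times t$ sub-matrices of $O+zK$.

### 4.3. Analysis of the reduction

#### 4.3.1. Completeness

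Suppose there is an exact cover, and let $T$ consist of all columns of its sets. Then $|T|=t$ and $H=I$. By (4), the CSSP instance has a solution with
$$\|A-CC^+A\|_F^2=\frac{\beta t}{1+s_\kappa},\qquad \|A-CC^+A\|_2^2=\frac\beta{1+s_\kappa}.\tag{5}$$

In the CRSSP instance, $V_T/3$ is a sub-matrix of $O$. The corresponding sub-matrix $X$ of $O+zK$ has all singular values at least $1/3-\eta\ge1/4$. Thus
$$\|X^{-1}\|_F^2\le16t,\qquad\|X^{-1}\|_2^2\le16.\tag{6}$$

#### 4.3.2. Soundness

All our lower bounds come from the following estimate.

**Lemma 4.6.** *Let $V$ be the frame with parameters $(\gamma,s)$ of a NO instance. Every set $T$ of $t$ columns satisfies*
$$\mu_s(T)\ge\frac{\gamma}{\sqrt{3s}+s}.$$

**Proof.** Write $\mu=\mu_s(T)$ and $w_S=|S|/|\Omega|$. From $\sum_SE_S=3I$, $|T|=t$ and $HG=I-sG$, we obtain
$$\sum_Sw_S=3,\qquad\sum_Sw_Sg_S=3\mu,\qquad\sum_Sw_Sx_S=1,\qquad\sum_Sw_Su_S=1-s\mu.\tag{7}$$
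Lemma 4.5 gives
$$\min\{u_S,1-u_S\}\le\sqrt{u_S(1-u_S)}\le\sqrt{g_S(x_S-u_S)}+\sqrt\delta.$$
By the Cauchy–Schwarz inequality and (7),
$$\sum_Sw_S\min\{u_S,1-u_S\}\le\sqrt{3\mu\cdot s\mu}+3\sqrt\delta=\mu\sqrt{3s}+\gamma'-\gamma.\tag{8}$$

We now round the numbers $u_S$ to a subfamily. Let $\mathcal F=\{S:u_S>1/2\}$, let $\Omega'$ be the union of its sets, and put $H_{\mathcal F}=\sum_{S\in\mathcal F}P_S$. The matrix $G^{1/2}H_{\mathcal F}G^{1/2}$ has rank at most $|\Omega'|L$. Its eigenvalues lie in $[0,1]$, because $0\preceq H_{\mathcal F}\preceq H+sI$. Taking its trace gives
$$\sum_{S\in\mathcal F}|S|u_S\le|\Omega'|.$$
Counting excess coverage and uncovered elements separately, we find
$$\begin{aligned}
\operatorname{def}(\mathcal F)&=\Big(\sum_{S\in\mathcal F}|S|-|\Omega'|\Big)+\big(|\Omega|-|\Omega'|\big)\\
&\le\sum_{S\in\mathcal F}|S|(1-u_S)+|\Omega|-\sum_{S\in\mathcal F}|S|u_S\\
&=\sum_{S\in\mathcal S}|S|\min\{u_S,1-u_S\}+s\mu|\Omega|,
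\end{aligned}$$
where the last step uses (7). The left side is at least $\gamma'|\Omega|$. Dividing by $|\Omega|$ and applying (8) gives $\gamma\le\mu(\sqrt{3s}+s)$. □

**Proof of Theorem 1.1.** The structural properties were checked in Section 4.2.2. By (4) and (5), it suffices to show that $(1+s_\kappa)\mu_{s_\kappa}(T)$ exceeds the square of the claimed factor, for every $T$ of size $t$ in the NO case. We treat the two terms of the maximum with different frames.

The first term matters only if $\kappa>256$. Take $s=s_\kappa$. Lemma 4.6 gives
$$(1+s_\kappa)\mu_{s_\kappa}(T)\ge\frac\gamma3\cdot\frac{\kappa^2+2}{\sqrt{\kappa^2-1}+1}>\frac\gamma3(\kappa-1).$$
Since $(\kappa-1)/255>\kappa/256$, the right side exceeds $\kappa/256$ when $\gamma$ is close enough to $1/85$.

For the second term, take $\gamma=1/100$ and $s=s_0=10^{-6}$. Lemma 4.6 gives $\mu_{s_0}(T)\ge3$. If a fraction $\alpha$ of the eigenvalues of $H$ are at most $1/2$, then $\mu_{s_0}(T)\le\alpha/s_0+2$. Hence $\alpha\ge s_0$.

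The eigenvalues of $H$ have mean $1$, since $V_T$ has $t$ unit columns. Average over them the identity
$$\frac{1+s_\kappa}{\lambda+s_\kappa}=1-\frac{\lambda-1}{1+s_\kappa}+\frac{(\lambda-1)^2}{(1+s_\kappa)(\lambda+s_\kappa)}.$$
The linear term disappears. In the last term we keep only the eigenvalues that are at most $1/2$, and get
$$(1+s_\kappa)\mu_{s_\kappa}(T)\ge1+\frac{s_0}{4(1+s_\kappa)^2}\ge1+\frac{s_0}{16}\Big(1-\frac1\kappa\Big)^2.$$
Here we used $1/(1+s_\kappa)=(\kappa^2-1)/(\kappa^2+2)\ge(1-1/\kappa)/2$. Since $\sqrt{1+y}\ge1+y/3$ on $[0,1]$, we may take $c_0=s_0/50$. □

**Proof of Theorem 1.3.** (a) Use the instance of Section 4.2.2 with $\gamma=1/100$. In the NO case, Lemma 4.6 gives
$$\lambda_{\min}(H)\le1/\mu_s(T)\le100(\sqrt{3s}+s)$$
for every $T$ of size $t$. By (4) and (5), a small enough constant $s$ brings the squared gap arbitrarily close to $(1+s_\kappa)/s_\kappa=(\kappa^2+2)/3$.

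(b) Use the instance of Section 4.2.3. In the NO case, let $X$ be any $t\times t$ sub-matrix of $O+zK$, and let $X_0$ be the corresponding sub-matrix of $O$. Their singular values differ by at most $\eta$.

*Case 1:* $X_0$ is singular or uses one of the last $h$ rows. Such a row of $X_0$ has norm at most $\sqrt{10t^2/h}\le(4\Lambda t)^{-1/2}$. In either situation,
$$\sigma_{\min}(X)\le(4\Lambda t)^{-1/2}+\eta\le(\Lambda t)^{-1/2},$$
so $\|X^{-1}\|_F^2\ge\Lambda t$.

*Case 2:* $X_0$ is nonsingular and uses the first $t$ rows. It has no zero or repeated columns, so up to column order it equals $V_T/3$ for some $T$ of size $t$. Then
$$\sigma_i(X)^2\le\big(\sigma_i(V_T)/3+\eta\big)^2\le\sigma_i(V_T)^2+s.$$
By Lemma 4.6, $\|X^{-1}\|_F^2\ge t\mu_s(T)\ge\Lambda t$.

In both cases it follows that $\|X^{-1}\|_2^2\ge\Lambda$ as well. Comparing with (6), the gap is at least $\sqrt\Lambda/4$ in both norms, and $\Lambda$ was arbitrary. □

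## 5. A matching algorithm

We now prove Theorem 1.2. Let $A$ have independent columns, and put $M=(A^\top A)^{-1}$ and $t=n-k$. Let $T^*$ be an optimal discarded set, and write $f^*=f(T^*)$. The algorithm runs the procedures of the next two lemmas and returns the better result. The first uses the classical argument for the Kantorovich inequality.

**Lemma 5.1.** *If $T$ indexes the $t$ largest diagonal entries of $M$, then $f(T)\le\frac14(\kappa+1/\kappa)^2f^*$.*

**Proof.** Put $a=\sigma_1^{-2}$, $b=\sigma_n^{-2}$ and $\tau=\operatorname{tr}M[T]/t$. The eigenvalues of $M[T]$ lie in $[a,b]$, where $1/\lambda\le(a+b-\lambda)/(ab)$. Hence $f(T)\le t(a+b-\tau)/(ab)$. The arithmetic–harmonic mean inequality gives $f^*\ge t^2/\operatorname{tr}M[T^*]\ge t/\tau$. Therefore
$$\frac{f(T)}{f^*}\le\frac{\tau(a+b-\tau)}{ab}\le\frac{(a+b)^2}{4ab}=\frac14\Big(\kappa+\frac1\kappa\Big)^2.\qquad\square$$

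**Lemma 5.2.** *A set $T$ of size $t$ with $f(T)\le\frac94\sigma_1\sqrt{tf^*}$ can be found in deterministic polynomial time.*

**Proof.** Fix $1\le j\le t$ and put $\ell=t-j$. We first choose $j$ indices by the method of [13], and then add $\ell$ more.

*Relaxation.* For $x\in\mathbb R^n$, write $x^J=\prod_{i\in J}x_i$ and define
$$p_j(x)=\sum_{|J|=j}x^J\det M[J],\qquad p_0=1,\qquad\varphi(x)=\frac{p_j(x)}{p_{j-1}(x)}.$$
The value $p_j(x)$ is the elementary symmetric polynomial $e_j$ of the eigenvalues of $M^{1/2}\operatorname{diag}(x)M^{1/2}$. The ratio $e_j/e_{j-1}$ is concave on the positive orthant [11]. A symmetric concave function of the eigenvalues is a concave function of the matrix [6]. Hence $\varphi$ is concave on the positive orthant.

Let $\nu$ be the vector of eigenvalues of $M[T^*]^{-1}$, so that $e_1(\nu)=f^*$. Since $(\ell+1)e_{\ell+1}(\nu)\le e_1(\nu)e_\ell(\nu)$,
$$\varphi(\mathbf 1_{T^*})=\frac{e_\ell(\nu)}{e_{\ell+1}(\nu)}\ge\frac{\ell+1}{f^*}.$$
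The polytope $\mathcal X=\{x:\sum_ix_i=t,\ x_i\ge t/(10n)\}$ contains $\frac9{10}\mathbf 1_{T^*}+\frac t{10n}\mathbf 1$. By concavity, positivity and continuity at $\mathbf 1_{T^*}$, the maximum of $\varphi$ on $\mathcal X$ is at least $\frac9{10}(\ell+1)/f^*$. In particular, it is at least $\frac9{10}\|A\|_F^{-2}$.

On $\mathcal X$, the function $\varphi$ and its gradient are bounded by $2^{\operatorname{poly}}$ in the input size, and can be evaluated exactly at rational points in polynomial time. The ellipsoid method [9] therefore finds a rational $x\in\mathcal X$ attaining at least $8/9$ of the maximum. This point satisfies
$$\varphi(x)\ge\frac45\cdot\frac{\ell+1}{f^*}.$$

*Rounding.* Choose a $j$-element set $J$ with probability $x^J\det M[J]/p_j(x)$. By Lemma 3.1(a) and Cramer's rule,
$$\mathbb Ef(J)=\frac1{p_j(x)}\sum_{|J|=j}x^J\sum_{i\in J}\det M[J\setminus\{i\}]\le\frac{t\,p_{j-1}(x)}{p_j(x)}\le\frac54\cdot\frac{tf^*}{\ell+1}.$$

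We find a set meeting this bound by conditional expectations. Suppose the indices in $I_1$ have been included and those in $I_0$ excluded. Let $D$ be diagonal, with $D_{ii}=zx_i$ on $I_1$, $D_{ii}=0$ on $I_0$, and $D_{ii}=x_i$ elsewhere. The coefficient of $y^jz^{|I_1|}$ in
$$\det\big(I+yD(M+wI)\big)$$
is the sum of $x^J\det(M[J]+wI)$ over the sets $J$ still possible. Its coefficient of $w$, divided by its constant term, is the conditional expectation of $f(J)$. Interpolation in the three variables computes these numbers in polynomial time.

*Completion.* Add $\ell$ arbitrary indices to $J$ to obtain $T$. Each addition removes one column from $C$ and lowers the projection $CC^+$ by $vv^\top$ for some unit vector $v$. It thus increases $f$ by $\|v^\top A\|_2^2\le\sigma_1^2$. Consequently
$$f(T)\le\frac54\cdot\frac{tf^*}{\ell+1}+\ell\sigma_1^2.\tag{9}$$

The algorithm tries every $j$ and keeps the best set. By (1), the number $\theta=\sqrt{tf^*}/\sigma_1$ lies in $(0,t]$, so $\ell=\lceil\theta\rceil-1$ is among the values tried. For this value $\ell\le\theta\le\ell+1$, and (9) gives
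$$f(T)\le\tfrac94\theta\sigma_1^2=\tfrac94\sigma_1\sqrt{tf^*}.\qquad\square$$

By (1), $\sigma_1\sqrt t\le\kappa\sqrt{f^*}$. The set from Lemma 5.2 therefore satisfies $f(T)\le\frac94\kappa f^*$. Taking square roots here and in Lemma 5.1 proves Theorem 1.2. □

## 6. Final remarks

Our bounds fix the order of the threshold but leave its leading constant open. For large $\kappa$, assuming P ≠ NP, the coefficient of $\sqrt\kappa$ for CSSP-F lies between $1/16$ and $3/2$. The coefficient of $\kappa$ for CSSP-2 lies between $1/\sqrt3$ and $1$. Both lower bounds lose a factor because every element lies in three sets, and the first also depends on the constant in Theorem 4.1.

Two restrictions remain. The reduction treats $\kappa$ as a constant, because the list in Lemma 4.5 is not constructed efficiently as a function of $s$. An efficient construction of such bases could extend Theorem 1.1 to condition numbers that grow with $n$. Theorem 1.2 requires independent columns, and we make no claim about matrices with dependent columns whose nonzero singular values have bounded ratio.
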